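\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Card}{\mathrm{Card}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dh}{\widehat{\mathcal{D}}_n}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lh}{\hat{\Lambda}_n^{(j)}}
\newcommand{\La}{\Lambda^{(j)}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\mtry}{\texttt{mtry}}

\begin{document}

\title{Dimension-Free Consistency and the Sharp Sure Screening Threshold of Multivariate Random Forest in Feature Selection}
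\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the permutation-based variable importance measure (PVIM) of a multivariate random forest (MRF) is guaranteed to retain all influential features. For $m$ trees grown on subsamples of size $k$ from $n$ observations, Wang, Thakar, Schick and Fu bounded the variance of the PVIM by $O(k^{2+\alpha}/n+n/m)$, where $\alpha$ is a moment exponent. Their screening condition is linear in the number of influential features. Under their hypotheses we lower the exponent to $1+\alpha$. For bounded outcomes we then show that all importances concentrate simultaneously, with sub-Gaussian tails, at the rate $\sqrt{(k/n+1/m)(1+\min\{K,\log k\})}$. Here $K$ is the information radius of the permuted feature distributions. It is zero for independent features and bounded for Gaussian features with bounded variance inflation factors. Neither the number of features nor the number of influential features is restricted. When the logarithmic factor diverges and enough features are offered at each node, this rate is optimal for every symmetric splitting rule, which gives a necessary and sufficient condition for uniform sure screening. For least-squares trees that search all features, it is also the exact order of the weakest importance that is always retained.
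\end{abstract}

\textbf{Keywords:} Multivariate Random Forests, Permutation Importance, Sure Screening, Information Radius, Minimax Lower Bounds

\section{Introduction}

Permutation importance \citep{Breiman} is widely used to shorten a long list of candidate features, particularly in genetics. The basic requirement on such a procedure is the sure screening property of Fan and Lv \citep{FanLv}: the selected set $\Dh$ should contain the set $\D$ of influential features with probability tending to one. A useful guarantee has to control many importances at once, and it has to say how large the subsample size $k$ may be and how many trees $m$ are needed. Three lines of work bear on these questions.

The first studies a single importance when the number of features $p$ is fixed. Ramosaj and Pauly \citep{RP} proved asymptotic unbiasedness. B\'enard et al.\ \citep{BDS} identified the limits of several versions of the measure for consistent trees, and F\"oge et al.\ \citep{Foge} obtained a central limit theorem. Hooker et al.\ \citep{HMZ} stressed that permuting a dependent feature forces the trees to extrapolate. These papers explain what the measure estimates, but they do not give bounds that are uniform over a growing number of features.

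The second treats a forest as an incomplete U-statistic of growing order \citep{MH,PCM}. The scale $k/n+1/m$ for one such statistic goes back to Hoeffding \citep{H48,H63} and Blom \citep{Blom}, and an analogous scale appears in recent bounds for bagged selection frequencies \citep{Repro}. Song et al.\ \citep{SCK} and Ritzwoller and Syrgkanis \citep{RS} handle $p$ statistics simultaneously. Their bounds adapt to the variance of the kernel but involve powers of $\log(np)$. For example, the main theorem of \citep{RS} assumes $k\log(np)\le cn$.

The third, and the closest to ours, is the work of Wang et al.\ \citep{WTSF}. Under moment conditions indexed by $\alpha\ge0$, they bound the variance of each PVIM by a multiple of
\[
R_n=\max\{k^{2+\alpha}/n,\; n/m\}.
\]
They deduce sure screening when the influential features have importance above $c_0$ and $\Card(\D)R_n/c_0^2\to0$. Even for bounded outcomes, this requires $k=o(\sqrt n)$ and many more trees than observations. It places no limit on false selections.

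We improve this theorem in three steps. Theorem~\ref{t1} keeps its hypotheses and gains a factor $k$ in the first term of $R_n$. Theorem~\ref{t2} bounds the largest error over any set of features, for bounded or sub-Gaussian outcomes. In place of $\Card(\D)$, or of the $\log p$ that a union bound would give, it has a measure of the extrapolation caused by permutation, capped at $\log k$. Theorem~\ref{t3} gives matching lower bounds for the forest algorithm itself. To illustrate, let the outcome be bounded, let $p\ge k\to\infty$, and let a fixed fraction of the features be offered at each node. Then sure screening holds uniformly over distributions, for every fixed $c_0$, if and only if
\[
k=o(n/\log n)\qquad\text{and}\qquad m/\log k\to\infty .
\]
For independent features, $k=o(n)$ and $m\to\infty$ already give $\Prob(\Dh=\D)\to1$, however large $p$ is.

Our tools are classical. We use Hoeffding's decomposition and blocking arguments \citep{H48,H63}, the change of measure behind PAC-Bayesian and information-theoretic bounds \citep{McA,RZ}, and the $\chi^2$ mixture method for lower bounds \citep{Tsy}. To our knowledge, the resulting uniform bound for the PVIM and the constructions that show its sharpness are new.

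Section 2 describes the procedure and states the upper bounds. Section 3 states the lower bounds and the two designs that attain them. Section 4 discusses their scope. All proofs are in the Appendix.

\section{Methodology}

We work in the setting of \citep{WTSF}. The data $\Z_1,\dots,\Z_n$ are independent copies of $\Z=(\X,\Y)\in\mathbb R^p\times\mathbb R^q$. The index sets $S_1,\dots,S_m$ are independent and uniform among the subsets of $\{1,\dots,n\}$ of size $k$, where $5\le k\le n-2$. The tree $T_l$ is grown from $\cZ_{S_l}=\{\Z_i:i\in S_l\}$ and auxiliary randomness $\omega_l$. The $\omega_l$ are i.i.d., and the data, the sets and the $\omega_l$ are mutually independent. We write $T$, $S$, $\omega$ for a generic tree and its inputs. All parameters, including the law of $\Z$, may depend on $n$. Put
\[
N=n-k,\qquad r_n=\frac kn+\frac1m .
\]
The letters $c$ and $C$ denote positive universal constants whose values may change between statements.

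A split compares a feature with a threshold or, for a discrete feature, separates one of its values from the others. It is \emph{admissible} if both children contain at least five in-bag observations. At each node a fresh uniformly random set of \mtry{} candidate features is drawn. If no candidate has an admissible split, the node is a leaf and predicts the mean of its outcomes. Otherwise a \emph{splitting rule} chooses one admissible split of a candidate.

The rule may be any measurable, possibly randomized, choice that ignores the order of the observations. It is \emph{symmetric} if relabeling features of the same type relabels its choice, in distribution. The Mahalanobis criterion of \citep{WTSF} is symmetric when ties are broken at random, however the outcome covariance in a node is regularized. So is the \emph{least-squares rule}, which minimizes the total within-child sum of squares over threshold splits and breaks ties at random.

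\subsection{The Permutation Variable Importance Measure}

Let $x^{j\leftarrow u}$ be the vector $x$ with its $j$th coordinate replaced by $u$. For $z=(x,y)$ and $z'=(x',y')$ define
\[
\delta_j(z,z';T)=\bigl\|y-T\bigl(x^{j\leftarrow x'^{(j)}}\bigr)\bigr\|^2-\|y-T(x)\|^2 .
\]
For each tree and feature, let $\pi_{lj}$ be an independent, uniformly chosen non-identity permutation of the $N$ out-of-bag (OOB) indices. The estimated and population importances are
\[
\Lh=\frac1m\sum_{l=1}^m I_{lj},\qquad I_{lj}=\frac1N\sum_{i\notin S_l}\delta_j(\Z_i,\Z_{\pi_{lj}(i)};T_l),\qquad \La=\E\Lh .
\]

\subsection{Feature Screening and Its Theoretical Properties}

Let $\D$ index the features on which the conditional law of $\Y$ given $\X$ depends. We keep the selection rule
\[
\Dh=\{j:\Lh>c_0/2\}
\]
and the signal condition of \citep{WTSF}.

\begin{condition}\label{cond}
$\La>c_0>0$ for all $j\in\D$.
\end{condition}

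Fix $S$ and $i\notin S$. Let $g$ be the squared prediction error of $T$ at $\Z_i$, and let $g_j$ be the same error after feature $j$ has been permuted. Let $\bar g$ and $\bar g_j$ be their conditional expectations given $\Z_1,\dots,\Z_n$ and $S$. Set
\[
v_1=\max\Bigl\{\E(g-\bar g)^2,\ \max_j\E(g_j-\bar g_j)^2\Bigr\},\qquad
v_2=\max\Bigl\{\E\bar g^2,\ \max_j\E\bar g_j^2\Bigr\}.
\]
Assumptions (C1) and (C2) of \citep{WTSF} say that $v_1=O(n)$ and $v_2=O(k^\alpha)$.

\begin{theorem}[Variance and Sure Screening]\label{t1}
For every splitting rule,
\begin{equation}\label{var}
\max_{1\le j\le p}\Var(\Lh)\le C\Bigl(\frac{k\,v_2}{n}+\frac{v_1+v_2}{m}\Bigr).
\end{equation}
In particular, if (C1) and (C2) hold and $R_n'=\max\{k^{1+\alpha}/n,\,n/m\}\to0$, the left side is $O(R_n')$. If moreover Condition~\ref{cond} holds and $\Card(\D)R_n'/c_0^2\to0$, then $\Prob(\D\subset\Dh)\to1$.
\end{theorem}

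\begin{remark}
Since $\bar g_j$ averages over the permutation, it depends on feature $j$ of every OOB observation, and not only on $(\Z_i,\cZ_S)$. The orthogonality argument in \citep{WTSF} does not account for this dependence. It produces an additional variance term, which we control through the minimum leaf size.
\end{remark}

We next remove the factor $\Card(\D)$. Let $P_{\X}$ be the law of $\X$, and let $Q_j$ be its law after $X^{(j)}$ is replaced by an independent copy. For nonempty $\J\subset\{1,\dots,p\}$ define
\[
\mathcal I(\J)=\inf_\nu\max_{j\in\J}\KL(Q_j\,\|\,\nu),\qquad L_n(\J)=\min\{\mathcal I(\J),\ \log k\},
\]
where $\nu$ ranges over probability measures on $\mathbb R^p$. The quantity $\mathcal I(\J)$ is the \emph{information radius} of the permuted laws. Taking for $\nu$ their average, and then $P_{\X}$, gives
\begin{equation}\label{radius}
\mathcal I(\J)\le\log\Card\{Q_j:j\in\J\}\le\log\Card(\J),\qquad \mathcal I(\J)\le\max_{j\in\J}\KL(Q_j\,\|\,P_{\X}).
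\end{equation}

\begin{theorem}[Dimension-Free Consistency and Sure Screening]\label{t2}
Suppose $\|\Y\|\le b$. There is a universal constant $C_0$ such that, for every splitting rule, every nonempty $\J$ and every $t\ge1$,
\begin{equation}\label{unif}
\Prob\Bigl(\max_{j\in\J}|\Lh-\La|>C_0b^2\sqrt{r_n\{L_n(\J)+t\}}\Bigr)\le e^{-t}.
\end{equation}
Consequently, under Condition~\ref{cond}:
\begin{itemize}
\item[(a)] If $c_0\ge2C_0b^2\sqrt{r_n\{L_n(\D)+t\}}$, then $\Prob(\D\subset\Dh)\ge1-e^{-t}$.
\item[(b)] If $c_0\ge4C_0b^2\sqrt{r_n\{L_n(\{1,\dots,p\})+t\}}$ and $\La\le c_0/4$ for all $j\notin\D$, then $\Prob(\Dh=\D)\ge1-e^{-t}$.
\end{itemize}
If only $\E\exp(\|\Y\|^2/b^2)\le2$ is assumed, these statements hold with $b^2\log n$ in place of $b^2$ and $e^{-t}+2n^{-3}$ in place of $e^{-t}$.
\end{theorem}

\begin{remark}
Let the outcome be bounded, with $b$ and $c_0$ fixed, and assume Condition~\ref{cond}. None of the following statements restricts $p$, $q$ or $\Card(\D)$.
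\begin{itemize}
\item[(i)] For arbitrary features, sure screening holds if $r_n\log k\to0$.
\item[(ii)] For independent features, $Q_j=P_{\X}$ and $\mathcal I=0$. Also $\La=0$ for $j\notin\D$, because resampling such a feature leaves the law of $\Z$ unchanged. Hence $r_n\to0$ gives exact selection.
\item[(iii)] The divergence $\KL(Q_j\|P_{\X})$ is the lautum information \citep{PV} between $X^{(j)}$ and the other features. Suppose $\X$ is nonsingular Gaussian, and let $F_j$ be the variance inflation factor, the ratio of the marginal to the conditional variance of $X^{(j)}$. Averaging the divergence of the marginal law from the conditional law gives
\[
\KL(Q_j\|P_{\X})=F_j-1-\tfrac12\log F_j .
\]
Thus $r_n\to0$ suffices for sure screening when the $F_j$ are bounded. The correlations $0.8^{|i-j|}$ simulated in \citep{WTSF} have $F_j\le41/9$, so $\mathcal I<2.8$ for every $p$. By data processing, this bound survives coordinatewise discretization.
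\end{itemize}
\end{remark}

\section{Sharpness Studies}

\subsection{The Lower Bounds}

For $K\in[0,\infty]$, let $\mathcal P(K)$ be the class of laws on $\mathbb R^p\times\mathbb R^q$ with $\|\Y\|\le1$ and $\mathcal I(\{1,\dots,p\})\le K$. Define the effective dimension
\[
d=\min\{p,\ k,\ e^K\}.
\]
By \eqref{radius}, $L_n(\J)\le\log d$ throughout this class. We say that sure screening holds \emph{uniformly at level $c_0$} if $\Prob(\D\subset\Dh)\to1$ uniformly over the laws in $\mathcal P(K)$ that satisfy Condition~\ref{cond}.

\begin{theorem}[Optimal Rate and Screening Threshold]\label{t3}
Suppose that $d\to\infty$, $k\le0.9n$, $\mtry\ge p/\sqrt d$, and the splitting rule is symmetric.
\begin{itemize}
\item[(a)] For all large $n$, $\sup_{\mathcal P(K)}\max_j\Var(\Lh)\ge c\,r_n$, and
\begin{equation}\label{rate}
c\min\{1,r_n\log d\}\le\sup_{\mathcal P(K)}\E\max_{1\le j\le p}(\Lh-\La)^2\le C\min\{1,r_n\log d\}.
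\end{equation}
For the same loss, every estimator of $(\La)_{j\le p}$ has maximal risk at least $c\min\{1,(k/n)\log d\}$. Thus the PVIM is minimax rate optimal once $m\ge n/k$.
\item[(b)] Sure screening holds uniformly at every fixed level $c_0>0$ if and only if $r_n\log d\to0$. If $\liminf r_n\log d>0$, there are a fixed $c_0>0$ and laws in $\mathcal P(K)$ satisfying Condition~\ref{cond} for which $\Prob(\D\subset\Dh)\to0$.
\item[(c)] Sure screening holds uniformly at levels $c_0\ge C\sqrt{r_n\log d}$. Conversely, for the least-squares rule with $\mtry=p$, there are laws in $\mathcal P(K)$ for which
\[
\min_{j\in\D}\La>c\min\bigl\{1,\sqrt{r_n\log d}\bigr\}\ \text{ for large $n$},\qquad \Prob\Bigl(\min_{j\in\D}\Lh<0\Bigr)\to1 .
\]
\end{itemize}
\end{theorem}

The assumption on \mtry{} covers the usual choice $p/3$, and it covers $\sqrt p$ when $d=p$. In the second half of (c), no nonnegative threshold retains all influential features.

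\subsection{The Least Favorable Designs}

Both designs have $s$ strongly dependent features, each with a rare variant of probability $\lambda/k$. Whether a tree can isolate a variant depends on a handful of observations. Permutation, however, sends a fixed fraction of the OOB sample to the location of that variant. We write $\mathbf 0$, $\mathbf 1$ and $e_j$ for the zero, all-ones and $j$th unit vectors of $\mathbb R^s$. Features that are not listed are constant. The outcome is scalar; for $q>1$, multiply it by a fixed unit vector.

\subsubsection{The design I}

Let $s=\lfloor d^{3/4}\rfloor$. The vector $(X^{(1)},\dots,X^{(s)})$ equals $\mathbf 1$ with probability $1/2$, equals the rare variant $e_j$ with probability $\lambda/k$ for each $j\le s$, and equals $\mathbf 0$ otherwise. The outcome is $Y=\max_{j\le s}X^{(j)}$. This design gives parts (a) and (b).

\subsubsection{The design II}

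Let $s=\lfloor d^{1/8}\rfloor$, and let $W$ be one further feature. The observations are of the following types, where $j=1,\dots,s$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Type & Probability & $(X^{(1)},\dots,X^{(s)})$ & $W$ & $Y$\\
\midrule
High & $1/2$ & $2\cdot\mathbf 1$ & $1/2$ & $-1$\\
Common variant $j$ & $k^{-1/2}$ & $e_j$ & $1/2$ & $3/40$\\
Rare variant $j$ & $\lambda/k$ & $2e_j$ & $1/2$ & $1$\\
Base & the remainder & $\mathbf 0$ & $\mathrm{Unif}[0,1]$ & $\mathrm{Bernoulli}(1/20)$\\
\bottomrule
\end{tabular}
\end{center}
In the base type, $W$ and $Y$ are independent. The trees overfit along $W$, which subtracts a common amount from the $s$ importances. Tuning $\lambda$ then makes their means small without reducing their fluctuations. This design gives part (c).

In both designs $\D=\{1,\dots,s\}$. Indeed, these features determine the conditional law of $Y$, and for each $j\le s$ there are two atoms of $\X$ that differ only in feature $j$ and have different outcomes.

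\section{Discussion}

For bounded outcomes, the simultaneous accuracy of the PVIM is governed by $k/n+1/m$ and by how far apart the permuted feature distributions lie. The number of features matters only through the latter, and its cost never exceeds a factor $\log k$ in squared error. In the worst case, growing more than $n/k$ trees does not improve the rate.

Like the theorem of \citep{WTSF}, our screening results assume Condition~\ref{cond}. They do not show that an influential feature has a large population importance, which can fail, for instance when the feature affects only the variance of the outcome. The lower bounds are worst-case statements built on strongly dependent features. They leave room for consistency with $k$ proportional to $n$ in regular models, such as those of \citep{BDS}. Finally, the converse for vanishing $c_0$ in Theorem~\ref{t3}(c) is proved only for the least-squares rule with $\mtry=p$, and we do not determine the optimal rate when $\mtry<p/\sqrt d$.

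\appendix
\section{Proofs}

Let $\|\xi\|_{\psi_2}=\inf\{u>0:\E e^{\xi^2/u^2}\le2\}$. We use the following standard facts; see \citep{BLM} for the first three.
\begin{itemize}
\item If a function $f$ of $M$ independent variables changes by at most $u$ when one variable is changed, then $\Prob(f-\E f>x)\le\exp\{-2x^2/(Mu^2)\}$ (McDiarmid).
\item For $k\ge2$, $\|\max_{j\le k}|\xi_j|\|_{\psi_2}\le C\sqrt{\log k}\,\max_j\|\xi_j\|_{\psi_2}$.
\item For bounded $f$, $\int f\,dQ\le\KL(Q\|\nu)+\log\int e^f\,d\nu$ (Donsker--Varadhan).
\item Let $U[f]$ be the average of a function $f$ of $u$ observations over all ordered $u$-tuples of distinct sample indices. Then $\Var(U[f])\le(u/n)\E f^2$ \citep{H48}.
\end{itemize}
Let $a$ be the probability that $\pi_{lj}$ moves a given OOB index, so that $1\ge a\ge1-1/N\ge1/2$. With $P$ the law of $\Z$, define
\[
\theta_j(T)=\iint\delta_j(z,z';T)\,dP(z)\,dP(z'),\qquad \bar\theta_j=\frac1m\sum_{l=1}^m\theta_j(T_l).
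\]
Fixed points of a permutation contribute zero to $I_{lj}$, so $\La=a\,\E\theta_j(T)$.

\subsection{Proof of Theorem~\ref{t1}}

Assume $v_1,v_2<\infty$, fix $j$, and put $U_j=\E[I_{1j}\mid\Z_1,\dots,\Z_n]$. The $I_{lj}$ are i.i.d.\ given the data. By Jensen's inequality, $\E I_{1j}^2\le\E(g_j-g)^2\le\E g_j^2+\E g^2\le2(v_1+v_2)$. Hence
\[
\Var(\Lh)\le\Var(U_j)+2(v_1+v_2)/m .
\]
Likewise $\E U_j^2\le2v_2$, which proves \eqref{var} if $k>n/2$. Assume from now on that $k\le n/2$, so that $n\ge10$.

Let $\varphi(z',z,\cZ_S)=\E_\omega\|y-T(x^{j\leftarrow x'^{(j)}})\|^2$. An index is mapped to any given other index with probability $a/(N-1)$. Therefore
\[
U_j=a\bigl(U[\varphi]-U[\bar g]\bigr),\qquad
\bar g_j\ge\frac a{N-1}\sum_{i'\notin S\cup\{i\}}\varphi(\Z_{i'},\Z_i,\cZ_S).
\]
With independent arguments $(\Z',\Z,\cZ_S)$, define
\[
\varphi_1=\E[\varphi\mid\Z,\cZ_S],\qquad \psi=\E[\varphi\mid\Z'],\qquad \rho=\varphi-\varphi_1-\psi+\E\varphi .
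\]
Conditioning the lower bound for $\bar g_j$ on $(\Z_i,\cZ_S)$ gives the first inequality below. Squaring that lower bound and dropping the nonnegative cross terms gives the last:
\begin{equation}\label{mom}
\E\varphi_1^2\le4v_2,\qquad \E\rho^2\le\E\varphi^2\le4(N-1)v_2 .
\end{equation}
It suffices to bound each of the following by $Ckv_2/n$:
\[
(1)\ \Var(U[\bar g])+\Var(U[\varphi_1]),\qquad (2)\ \Var(U[\rho]),\qquad (3)\ \Var(U[\psi]).
\]

\noindent\textbf{Proof of (1).} Both kernels have $k+1$ arguments, so the sum is at most $5(k+1)v_2/n$.

\medskip\noindent\textbf{Proof of (2).} Symmetrize $\rho$ in its last $k+1$ arguments. This leaves $U[\rho]$ unchanged and does not increase $\E\rho^2$. The kernel is centered given $\Z'$ and also given the other arguments. Hence each of its Hoeffding components involves $\Z'$ and some number $u\ge1$ of other arguments. Call that component $\rho_u$. By orthogonality,
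\[
\E\rho^2=\sum_{u=1}^{k+1}\binom{k+1}u\E\rho_u^2,\qquad
\Var(U[\rho])\le\sum_{u=1}^{k+1}\binom{k+1}u^2\binom n{u+1}^{-1}\E\rho_u^2 .
\]
Since $(k+1)/(n-1)\le2/3$,
\[
\binom{k+1}u\binom n{u+1}^{-1}\le\frac{u+1}n\Bigl(\frac{k+1}{n-1}\Bigr)^u\le\frac{2(k+1)}{n(n-1)} .
\]
With \eqref{mom}, this gives $\Var(U[\rho])\le8(k+1)v_2/n$.

\medskip\noindent\textbf{Proof of (3).} Let $\mu$ be the law of $X^{(j)}$, and regard $\psi$ as a function of the value $u$ of this feature. Every leaf is a product set whose $j$th side contains $X_i^{(j)}$ for at least five indices $i\in S$. For threshold splits the side is an interval. For discrete splits it is a singleton or the complement of a set of \emph{frequent} values, meaning values that occur at least five times in the subsample. Call any set with these properties a \emph{possible side}. Let $M(u)$ be the supremum of $1/\mu(B)$ over possible sides $B\ni u$. It depends on $\cZ_S$ but not on $\omega$. We claim that
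\begin{equation}\label{side}
\Prob\{M(u)>1/x\}\le(kx)^5\qquad(x>0).
\end{equation}

A fixed set of mass at most $x$ receives five in-bag observations with probability at most $(kx)^5/120$. The union of all intervals of mass less than $x$ that contain $u$ has mass at most $2x$. This proves \eqref{side} for threshold splits.

For discrete splits, the singleton $\{u\}$ contributes at most $(kx)^5/120$. Let $G$ be the set of atoms of $\mu$ of mass less than $x$. A side of mass less than $x$ has all its atoms in $G$. If $\mu(G)\le2x$, such a side exists with probability at most $32(kx)^5/120$. If $\mu(G)>2x$, a complement of frequent values can have mass less than $x$ only if the frequent values in $G$ have total mass above $\mu(G)/2$. Their expected total mass is at most $\mu(G)(kx)^5/120$, so Markov's inequality bounds this probability by $2(kx)^5/120$. This proves \eqref{side}, and integration gives $\E M(u)^2\le4k^2$.

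For a fixed tree, $F_T(u)=\int\|y-T(x^{j\leftarrow u})\|^2\,dP(x,y)$ is a nonnegative linear combination of the indicators of the $j$th sides of the leaves. Hence $F_T(u)\le M(u)\int F_T\,d\mu$ whenever $M(u)<\infty$. By \eqref{mom} and the Cauchy--Schwarz inequality,
\[
\psi(u)=\E F_T(u)\le\E\bigl\{M(u)\,\E[\varphi_1\mid\cZ_S]\bigr\}\le4k\sqrt{v_2}.
\]
Also $\psi\ge0$ and $\E\psi=\E\varphi_1\le2\sqrt{v_2}$. Thus $\Var(U[\psi])\le\E\psi^2/n\le8kv_2/n$.

\medskip
This proves \eqref{var}. If $R_n'\to0$, then $k^\alpha\le n$ eventually, so (C1) and (C2) give the rate $R_n'$. As in \citep{WTSF}, Chebyshev's inequality then yields $\Prob(\D\not\subset\Dh)\le4\Card(\D)\max_j\Var(\Lh)/c_0^2\to0$. \qed

\subsection{Proof of Theorem~\ref{t2}}

The first lemma is a vector form of Hoeffding's blocking argument \citep{H63}.

\begin{lemma}\label{l1}
Let $h=h(\cZ_S,\omega)$ take values in a subset $\mathcal H$ of the unit ball of a finite-dimensional normed space. Suppose that $\E\|\sum_{i\le M}\sigma_ix_i\|\le\tau\sqrt M$ for all $M$ and all $x_1,\dots,x_M\in\mathcal H$, where the $\sigma_i$ are independent uniform signs. Then $\bar h=m^{-1}\sum_lh(\cZ_{S_l},\omega_l)$ satisfies
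\[
\bigl\|(\|\bar h-\E h\|-4\tau\sqrt{r_n})_+\bigr\|_{\psi_2}\le4\sqrt{r_n}.
\]
For a Euclidean norm one may take $\tau=1$.
\end{lemma}

\begin{proof}
Let $A$ be the centered mean of $M$ i.i.d.\ vectors in $\mathcal H$. Symmetrization gives $\E\|A\|\le2\tau/\sqrt M$, and McDiarmid's inequality gives $\Prob(\|A\|>2\tau/\sqrt M+x)\le e^{-Mx^2/2}$. Hence $\E\Phi_M(A)\le2$ for the convex function
\[
\Phi_M(x)=\exp\bigl\{M(\|x\|-2\tau/\sqrt M)_+^2/4\bigr\}.
\]
Let $U=\E[\bar h\mid\Z_1,\dots,\Z_n]$. Conditioning on the data gives $\E\Phi_m(\bar h-U)\le2$.

Next choose $M=\lfloor n/k\rfloor$ disjoint subsamples of size $k$ uniformly at random, and evaluate $h$ on them with independent copies of $\omega$. The resulting vectors are i.i.d., and the conditional expectation of their mean given the data is $U$. By Jensen's inequality, $\E\Phi_M(U-\E h)\le2$. The lemma follows from the triangle inequality and $m^{-1/2}+M^{-1/2}\le m^{-1/2}+(2k/n)^{1/2}\le2\sqrt{r_n}$.
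\end{proof}

\begin{lemma}\label{l2}
If $\|\Y\|\le1$, then $\bigl\|\max_{j\le p}|\Lh-a\bar\theta_j|\bigr\|_{\psi_2}\le C\sqrt{(\log k)/N}$.
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to treat one tree. Condition on $S$, $\cZ_S$ and $\omega$. The tree uses at most $k$ features, and $I_{1j}=\theta_j(T)=0$ for all others. For a used feature, condition also on its permutation, and let $f$ be the number of fixed points. Then $I_{1j}$ has mean $(1-f/N)\theta_j(T)$. Each OOB observation enters at most two summands and $|\delta_j|\le4$, so changing one observation changes $I_{1j}$ by at most $16/N$. Thus $I_{1j}-(1-f/N)\theta_j(T)$ has $\psi_2$-norm at most $C/\sqrt N$.

For integers $u\ge1$ we have $\Prob(f\ge u)\le2/u!$. Since $f/N\le\sqrt{f/N}$, it follows that $\|f/N\|_{\psi_2}\le C/\sqrt N$. As $1-a\le1/N$, we obtain $\|I_{1j}-a\theta_j(T)\|_{\psi_2}\le C/\sqrt N$. Now take the maximum over the used features.
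\end{proof}

We turn to \eqref{unif}. Dividing outcomes and predictions by $b$, we may assume that both lie in the unit ball. If $k>n/2$, the claim is trivial because $|\Lh-\La|\le8$. Otherwise $(\log k)/N\le2r_n$. By Lemma~\ref{l2}, and after enlarging $t$ by a constant factor, it suffices to prove that each of the following holds with probability at least $1-4e^{-t}$:
\begin{itemize}
\item[(1)] $\max_{j\le p}|\bar\theta_j-\E\theta_j(T)|\le C\sqrt{r_n(\log k+t)}$,
\item[(2)] $\max_{j\in\J}|\bar\theta_j-\E\theta_j(T)|\le C\sqrt{r_n\{\mathcal I(\J)+t\}}$.
\end{itemize}

\noindent\textbf{Proof of (1).} The vector $(\theta_j(T)/4)_{j\le p}$ has entries in $[-1,1]$, of which at most $k$ are nonzero. Let $x_1,\dots,x_M$ be such vectors and put $u=2\log k\ge2$. Khintchine's inequality gives
\[
\E\Bigl\|\sum_i\sigma_ix_i\Bigr\|_\infty\le\sqrt u\,\Bigl\{\sum_j\Bigl(\sum_ix_{ij}^2\Bigr)^{u/2}\Bigr\}^{1/u}\le\sqrt u\,\bigl(M^{u/2-1}\cdot Mk\bigr)^{1/u}=\sqrt{2eM\log k}.
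\]
Apply Lemma~\ref{l1} to the maximum norm with $\tau=\sqrt{2e\log k}$.

\medskip\noindent\textbf{Proof of (2).} For $x\in\mathbb R^p$ define the vector
\[
G(x)=\frac1m\sum_{l=1}^m\bigl(T_l(x),\|T_l(x)\|^2\bigr)-\E\bigl(T(x),\|T(x)\|^2\bigr)\in\mathbb R^{q+1}.
\]
By the Euclidean case of Lemma~\ref{l1}, there is a universal $C_1$ such that $\E\exp\{\|G(x)\|^2/(C_1r_n)\}\le2$ for every $x$. For $\|y\|\le1$, expanding the square gives
\[
\Bigl|\frac1m\sum_l\|y-T_l(x)\|^2-\E\|y-T(x)\|^2\Bigr|=\bigl|\langle(-2y,1),G(x)\rangle\bigr|\le\sqrt5\,\|G(x)\| .
\]
Consequently,
\begin{equation}\label{G}
|\bar\theta_j-\E\theta_j(T)|\le\sqrt5\Bigl(\int\|G\|\,dQ_j+\int\|G\|\,dP_{\X}\Bigr).
\end{equation}
Choose $\nu$ with $\max_{j\in\J}\KL(Q_j\|\nu)\le\mathcal I(\J)+1$. The Jensen and Donsker--Varadhan inequalities give, for all $j\in\J$,
\[
\frac1{C_1r_n}\Bigl(\int\|G\|\,dQ_j\Bigr)^2\le\mathcal I(\J)+1+\log\int\exp\Bigl\{\frac{\|G\|^2}{C_1r_n}\Bigr\}\,d\nu .
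\]
The last integral does not depend on $j$, and its expectation is at most $2$. It therefore exceeds $e^t$ with probability at most $2e^{-t}$. The same argument with $\nu=P_{\X}$ bounds the second term of \eqref{G}. This proves (2).

\medskip
Parts (a) and (b) follow from \eqref{unif} with $\J=\D$ and $\J=\{1,\dots,p\}$, respectively.

For sub-Gaussian outcomes, grow the trees as before. Then project their predictions and the OOB outcomes onto the ball of radius $b_n=2b\sqrt{\log n}$. The argument above used only that outcomes and predictions are bounded and that each predictor depends on at most $k$ features. It therefore applies to the projected importances, with $b_n$ in place of $b$. These coincide with the original importances unless $Y^*=\max_i\|\Y_i\|$ exceeds $b_n$, an event of probability at most $2n^{-3}$. Since $\E(Y^*)^4\le2nb^4$, the two expectations differ by at most
\[
8\,\E\bigl[(Y^*)^2\ind\{Y^*>b_n\}\bigr]\le16b^2/n\le16b^2\sqrt{r_n}.
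\]
Enlarging $C_0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{t3}}

The upper bound in \eqref{rate} follows by integrating \eqref{unif} and using $|\Lh-\La|\le8$. The positive statements in (b) and (c) follow from Theorem~\ref{t2}(a) with $t=\log d$. For the lower bounds we first compute the importance of a single tree in each design, and then perturb one rare variant.

Let $P$ be either design, with $\lambda=\lambda_n$ in a fixed compact interval $\Gamma\subset(0,\infty)$. Put $w=\lambda/k$, and note that $sw\to0$. Let $E_j$ be the event that an observation is the rare variant $j$. Let $n_j$ count such observations in the subsample of $T$, and put $h_j=\ind\{n_j\ge5\}$. Then $\E h_j=H(\lambda)+o(1)$, where $H(\lambda)=\Prob\{\mathrm{Poisson}(\lambda)\ge5\}$. By symmetry, all limits below are uniform in $j\le s$.

\begin{lemma}\label{l3}
In design I, $\theta_j(T)=h_j/4+o_P(1)$.
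\end{lemma}

\begin{proof}
With probability tending to one, the subsample contains at least $k/4$ copies of each of $\mathbf 0$ and $\mathbf 1$. Work on this event. Follow the path of $\mathbf 0$ through the tree, and let $\mathcal U$ be the set of features split along it. Every branch that leaves the path contains only outcomes equal to one. Hence $T(x)=1$ if $x^{(j)}=1$ for some $j\in\mathcal U$. Otherwise $T(x)=T(\mathbf 0)\le4\sum_jn_j/k=o_P(1)$.

All $s$ features are admissible at the root. The first split removes the copies of $\mathbf 1$ from the path. From then on, the admissible features are exactly the unused ones with $h_j=1$. A fresh candidate set misses $u$ given features with probability at most $(1-\mtry/p)^u\le e^{-u/\sqrt d}$. The path has at most $s+1$ nodes, so the probability that it ends with more than $d^{2/3}$ admissible features is at most $(s+1)\exp(-d^{1/6})\to0$.

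Thus, with probability tending to one, $\mathcal U$ and $\{j:h_j=1\}$ differ in at most $d^{2/3}+1=o(s)$ elements. By symmetry, $\Prob(\ind\{j\in\mathcal U\}\ne h_j)\to0$. The counts $n_1$ and $n_2$ are asymptotically independent Poisson variables, so Chebyshev's inequality gives $s^{-1}\sum_jh_j=H(\lambda)+o_P(1)$. In particular, $\Card(\mathcal U)\ge2$ with probability tending to one.

In that case, changing one coordinate of $\mathbf 1$ does not change its prediction. With probability $1/4+o(1)$, the test point is $\mathbf 0$ and its $j$th coordinate is replaced by one. Its loss then increases by $\ind\{j\in\mathcal U\}\{1-T(\mathbf 0)^2\}$. Rare test points contribute $O(sw)=o(1)$. The lemma follows.
\end{proof}

\begin{lemma}\label{l4}
In design II, use the least-squares rule with $\mtry=p$, and let $V_0=\int_0^1\{T(\mathbf 0,u)-1/20\}^2\,du$, where $u$ is the value of $W$. Then
\[
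\theta_j(T)=\frac14\Bigl\{\Bigl(\frac{19}{20}\Bigr)^2h_j+\frac{1-h_j}{1600}-V_0\Bigr\}+o_P(1).
\]
Moreover, $\Prob(V_0\ge1/400)\to1$, and $\E V_0\le3/4$ for large $n$.
\end{lemma}

\begin{proof}
Give a set $A$ of in-bag observations the score $\{\sum_{i\in A}(Y_i-1/20)\}^2/\Card(A)$. The least-squares rule maximizes the sum of the scores of the two children. Call a set of base observations a \emph{run} if they are consecutive in the order of $W$. With probability tending to one, the following hold.
\begin{itemize}
\item[(a1)] The number of high observations is within $k^{2/3}$ of $k/2$. The number of base observations on each side of $W=1/2$ is within $k^{2/3}$ of $k/4$.
\item[(a2)] Each common variant occurs between $\sqrt k/2$ and $2\sqrt k$ times, and $\max_jn_j\le\log k$.
\item[(a3)] Every run has score at most $2\log k$.
\end{itemize}
The first two are binomial tail bounds. For the third, Hoeffding's inequality gives a failure probability of at most $2k^{-4}$ for each of at most $k^2$ runs. Work on this event. There are at most $3s\sqrt k$ variants in the subsample. Hence a run of length at least $k/5$, together with any set of variants, has score at most
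\begin{equation}\label{score}
4\log k+2(3s\sqrt k)^2/(k/5)=O(k^{1/4}).
\end{equation}

\emph{The root.} A split on any $X^{(j)}$, $j\le s$, has total score $(21/20)^2k/2+o(k)$. In a split on $W$, one child is a run, and the other contains the high observations and has size at least $3k/4-o(k)$. Its total score is at most $(21/20)^2k/3+o(k)$. So the root is split on some feature $j_0\le s$. The child with the high observations contains, apart from them, only variants $j_0$. A split there on another feature separates the high observations from these variants, so this subtree uses at most one further feature $j_1$. By symmetry, a given $j$ belongs to $\{j_0,j_1\}$ with probability at most $2/s$.

\emph{The variants.} Follow the base observations down from the root, and suppose that their node still contains variants $j$. The split that removes $\{X^{(j)}\ge1\}$ is admissible. Its score is at least $\sqrt k/3200$, because every removed outcome exceeds $1/20$ by at least $1/40$. A split that removes only rare variants has total score $O(k^{1/4})$, by (a2) and \eqref{score}. The same holds for a split on $W$, by (a3) and \eqref{score}, since the child containing the variants also contains all base observations on one side of $1/2$. Hence the variants are removed one feature at a time before $W$ is used.

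For $j\ne j_0$, the removed node consists of all common and rare variants $j$. It has an admissible split exactly when $h_j=1$. Therefore, for every $u$, the prediction $T(2e_j,u)$ equals $1$ if $h_j=1$, and equals $3/40+O(k^{-1/2}\log k)$ otherwise.

\emph{The base leaves.} The remaining node is split on $W$ until every leaf has between five and nine observations. Each leaf mean is zero or at least $1/9$, so $V_0\ge1/400$. For fixed $u$, the leaf of $(\mathbf 0,u)$ contains one of the at most two base observations adjacent to $u$. With probability at least $9/10$ these have outcome zero, and then $T(\mathbf 0,u)\le8/9$. Hence
\[
\E V_0\le0.9\,(8/9-1/20)^2+0.1\,(19/20)^2+o(1)<3/4
\]
for large $n$.

\emph{The importance.} Let $j\notin\{j_0,j_1\}$. Replacing feature $j$ does not affect the prediction at a high test point. With probability $1/4+o(1)$, the test point is of base type and feature $j$ is replaced by $2$. Its expected loss then changes by $\{T(2e_j,1/2)-1/20\}^2-V_0$. All other cases in which the loss changes have total probability $o(1)$. This gives the stated formula.
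\end{proof}

In both designs we can thus write
\begin{equation}\label{dec}
\theta_j(T)=\beta h_j-V+\Delta_j,
\end{equation}
where $V$ and $\Delta_j$ are bounded and $\E\Delta_j^2\to0$. In design I, $\beta=1/4$ and $V=0$. In design II, $4\beta=(19/20)^2-1/1600$ and $4V=V_0-1/1600$.

For $\varepsilon=\varepsilon_n\in(0,1]$, let $P_j$ have density $f_j=(1-\varepsilon\ind_{E_j})/(1-\varepsilon w)$ with respect to $P$. Under each of $P,P_1,\dots,P_s$ there are at most $s+2\le d$ distinct permuted laws, so all of them belong to $\mathcal P(K)$ by \eqref{radius}. We write $\E_j$ and $\Prob_j$ when the sample is drawn from $P_j$. The functional $\theta_j(\cdot)$ is always defined with $P$.

\begin{lemma}\label{l5}
For large $n$ and every sample size $M$,
\begin{equation}\label{chi}
\chi^2(P_j^{M}\|P^{M})\le e^{2\varepsilon^2wM}-1,\qquad
\chi^2\Bigl(\frac1s\sum_{j=1}^sP_j^{M}\Big\|P^{M}\Bigr)\le\frac{e^{2\varepsilon^2wM}-1}s .
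\end{equation}
There is also a constant $c_1>0$, depending only on $\Gamma$, such that for large $n$,
\begin{equation}\label{shift}
\E\theta_j(T)-\E_j\theta_j(T)\ge c_1\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
For $w\le1/2$ and $j\ne j'$,
\[
\E f_j^2=1+\frac{\varepsilon^2w(1-w)}{(1-\varepsilon w)^2}\le1+2\varepsilon^2w,\qquad
0\le\E f_jf_{j'}=\frac{1-2\varepsilon w}{(1-\varepsilon w)^2}\le1 .
\]
Taking $M$th powers gives \eqref{chi}.

We have $P_j(E_j)\le w(1-\varepsilon/2)$. The derivative of $x\mapsto\Prob\{\mathrm{Bin}(k,x)\ge5\}$ is $k\,\Prob\{\mathrm{Bin}(k-1,x)=4\}$. On $[w/2,w]$ it is at least $c_\Gamma k$, for some $c_\Gamma>0$. Hence $\E h_j-\E_jh_j\ge c_\Gamma\lambda\varepsilon/2$.

By the Cauchy--Schwarz inequality and \eqref{chi} with $M=k$,
\[
|\E_j\Delta_j-\E\Delta_j|\le\bigl\{\E\Delta_j^2\,(e^{2\varepsilon^2\lambda}-1)\bigr\}^{1/2}=o(\varepsilon).
\]
By symmetry, $\E_jV$ does not depend on $j$, so it equals the expectation of $V$ under the mixture. The second bound in \eqref{chi} gives $|\E_jV-\E V|=O(\varepsilon/\sqrt s)=o(\varepsilon)$. Substituting in \eqref{dec} proves \eqref{shift}.
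\end{proof}

Put $n'=\min\{n,mk\}$, so that $r_n/2\le k/n'\le r_n$. Given the sets $S_l$ and the variables $\omega_l$, the vector $\bar\theta=(\bar\theta_j)_{j\le p}$ depends on at most $n'$ observations. Total variation distance is at most $\sqrt{\chi^2}$. Hence, for every event $A$ determined by $\bar\theta$,
\begin{equation}\label{transfer}
\frac{4\varepsilon^2\lambda n'}k\le\log s\quad\Longrightarrow\quad\Bigl|\Prob(A)-\frac1s\sum_{j=1}^s\Prob_j(A)\Bigr|\le s^{-1/4}.
\end{equation}
The total variation distance between $P$ and $P_j$ is at most $\varepsilon w$. So using $P_j$ instead of $P$ in the definition of any $\theta_{j'}(T)$ changes it by at most $16\varepsilon w=o(\varepsilon)$. Combining this with Lemma~\ref{l2}, $N\ge n/10$ and $(\log k)/k\to0$, we obtain, under each of $P,P_1,\dots,P_s$,
\begin{equation}\label{oob}
\varepsilon^2\ge k/n\quad\Longrightarrow\quad\Bigl\|\max_{j'\le p}|\hat\Lambda_n^{(j')}-a\bar\theta_{j'}|\Bigr\|_{L^2}=o(\varepsilon).
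\end{equation}
Every choice of $\varepsilon$ below satisfies $\varepsilon^2\ge k/n$ for large $n$.

\medskip\noindent\textbf{Proof of (a).} Use design I with $\lambda=1$. First take $\varepsilon^2=k/n'$. By \eqref{shift}, the Cauchy--Schwarz inequality and \eqref{chi} with $M=n'$,
\[
c_1^2\varepsilon^2\le(\E\bar\theta_j-\E_j\bar\theta_j)^2\le(e^2-1)\Var(\bar\theta_j).
\]
With \eqref{oob} and $a\ge1/2$, this gives $\Var(\Lh)\ge c\,r_n$.

Next take $\varepsilon^2=\min\{1,k\log s/(4n')\}$. Write $\Lambda(P)$ for the vector of population importances under $P$. By \eqref{shift} and the bound $16\varepsilon w$ above, for large $n$,
\[
\La(P)-\La(P_j)\ge\gamma:=c_1\varepsilon/4 .
\]
Let $A=\{\|a\bar\theta-\Lambda(P)\|_\infty<\gamma/2\}$. By \eqref{transfer}, either $\Prob(A^c)\ge1/2$ or $\Prob_j(A)\ge1/3$ for some $j$. In either case there is a law among $P,P_1,\dots,P_s$ under which $a\bar\theta$ is at distance at least $\gamma/2$ from the true importance vector with probability at least $1/3$. By \eqref{oob}, the risk of the PVIM under that law is at least $c\varepsilon^2$. Since $\log s\ge(2/3)\log d$ for large $n$, this is the lower bound in \eqref{rate}.

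An arbitrary estimator depends on $n$ observations, so \eqref{transfer} holds for it with $n$ in place of $n'$. The same argument gives the minimax bound.

\medskip\noindent\textbf{Proof of (b).} Suppose that $r_n\log d\ge\eta>0$, passing to a subsequence if necessary. Use design I with $\lambda=\eta/12$ and $\varepsilon=1$. For large $n$,
\[
4\lambda n'/k\le8\lambda/r_n\le(2/3)\log d\le\log s,
\]
so \eqref{transfer} applies. By Lemma~\ref{l3} and $a\to1$, we have $\La\to H(\lambda)/4$ for $j\le s$. Thus Condition~\ref{cond} holds eventually with the fixed level $c_0=H(\lambda)/5$.

Under $P_j$ the rare variant $j$ never occurs, so $h_j=0$. By \eqref{chi} with $M=k$, $\E_j|\theta_j(T)|=\E_j|\Delta_j|\to0$. Therefore $\Prob_j(\bar\theta_j\le c_0/4)\to1$. Applying \eqref{transfer} to $A=\{\min_{j\le s}\bar\theta_j\le c_0/4\}$ gives $\Prob(A)\to1$. By \eqref{oob}, $\Prob(\D\subset\Dh)\to0$.

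\medskip\noindent\textbf{Proof of (c).} Use design II with $\Gamma=[1/2,10]$ and
\[
\varepsilon^2=\min\{1,\ k\log s/(40n')\}.
\]
Then \eqref{transfer} applies for every $\lambda\in\Gamma$. At $\lambda=1/2$ we have $\E h_j\le\lambda^5/120=1/3840$, and Lemma~\ref{l4} gives
\[
4\,\E\theta_j(T)\le\frac1{3840}+\frac1{1600}-\frac1{400}+o(1)<0 .
\]
At $\lambda=10$ we have $H(\lambda)>0.95$, and Lemma~\ref{l4} gives
\[
\E\theta_j(T)\ge(0.9\cdot0.95-0.75)/4-o(1)>1/50 .
\]
For fixed $n$, $\E\theta_j(T)$ is a polynomial in $\lambda$, and it is the same for all $j\le s$. So for large $n$ we may choose $\lambda\in\Gamma$ with $\E\theta_j(T)=c_2\varepsilon$, where $c_2=\min\{c_1/2,1/50\}$. As $\log s\ge(\log d)/9$ eventually,
\[
\min_{j\in\D}\La=a\,c_2\varepsilon>c\min\bigl\{1,\sqrt{r_n\log d}\bigr\}.
\]

We claim that $\Prob_j(\bar\theta_j\le-c_3\varepsilon)\to1$, where $c_3=\min\{c_1/4,1/3200\}$. It suffices to treat separately the indices $n$ with $\varepsilon<1$ and those with $\varepsilon=1$.

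If $\varepsilon<1$, then $r_n/\varepsilon^2\le80/\log s\to0$. By \eqref{shift}, $\E_j\bar\theta_j\le-c_1\varepsilon/2$. By Lemma~\ref{l1}, the variance of $\bar\theta_j$ under $P_j$ is $O(r_n)$. Chebyshev's inequality gives the claim.

If $\varepsilon=1$, then $h_j=0$ under $P_j$, so \eqref{dec} gives
\[
\{\theta_j(T)+3/6400\}_+\le(3/6400-V)_++|\Delta_j| .
\]
The right side is bounded, and by Lemma~\ref{l4} it tends to zero in probability under $P$. By \eqref{chi} with $M=k$, its expectation under $P_j$ also tends to zero. Convexity gives $\E_j(\bar\theta_j+3/6400)_+\to0$, and Markov's inequality gives the claim.

By \eqref{transfer}, $\Prob(\min_{j\le s}\bar\theta_j\le-c_3\varepsilon)\to1$. Finally, \eqref{oob} and $a\ge1/2$ give $\Prob(\min_{j\in\D}\Lh<0)\to1$. \qed

\end{document}
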